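# Oracle Efficient Estimation of Additive Sample Selection Models with Endogeneity and a Nonadditive Control Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive estimators for models with sample selection and endogeneity avoid the curse of dimensionality by assuming that the control function is additive. This assumption typically fails even when the errors are jointly normal. We show that it can be dropped when the errors are independent of the instruments. We allow any fixed number $q$ of continuous endogenous regressors and any fixed number $L$ of threshold crossing selection equations. Our estimator of each additive component and its gradient is asymptotically equivalent to the local linear estimator that knows the other components and the whole control function, computed on the same trimmed sample. The error distribution needs only moment, overlap and Lipschitz-type conditions, whatever $q$ and $L$ are. We also assume a rank condition, local density conditions, components of smoothness above two, and first stages that converge uniformly at a polynomial rate faster than $n^{-2/5}$. Under the usual conditional mean restrictions alone, with a Lipschitz control function, we show that even a linear coefficient cannot be estimated faster than $n^{-4/(q+L)}$.

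**Keywords:** Additive Regression, Sample Selection, Endogeneity, Control Function, Oracle Estimation, Curse of Dimensionality

**JEL Classification Codes:** C14, C34, C36

## 1 Introduction

Consider a study of test scores among the children of employed mothers. Employment determines who is in the sample, while income and hours in several kinds of childcare are chosen by the family. Each of these decisions may be related to unobserved determinants of the score. The standard correction adds an unknown function of the first stage residuals and the selection index to the outcome equation. This control function gains one argument for every endogenous regressor. It gains more when selection involves several hurdles or a choice among several alternatives.

The dimension of the control function is a problem even when the structural function is simple. Ozabaci (n.d.), whose paper is our starting point, addresses it by making both functions additive. The goal there is oracle efficiency: each structural component should be estimated as precisely as in a one dimensional regression where everything else is known. The two additivity assumptions differ in kind, however. Additivity of the structural function is a modeling choice. The control function is determined by the joint distribution of the errors, and there is little reason for it to be additive. Imposing additivity on it can make the estimator inconsistent.

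We ask whether oracle efficiency is possible without restricting the form of the control function, and without asking it to become smoother as its dimension grows. Under conditional mean restrictions alone, the answer is no (Theorem 4.3). In the structural model that motivates those restrictions, where the errors are independent of the instruments, the answer is yes (Theorem 4.2). That result needs Lipschitz-type regularity of the errors, rank and density conditions, structural components of smoothness above two, and sufficiently accurate first stages. None of the smoothness or rate requirements changes with the number of equations. With estimated first stages of matching accuracy, we also attain the optimal rate of additive regression, up to a factor that may diverge arbitrarily slowly (Theorem 4.1).

Two facts drive these results. First, independence lets us combine one person's first stage residuals with everyone else's instruments. We therefore never need to find two people with similar residuals. Second, the selection errors are not observed, but their contribution to the moment conditions is a sum of distribution functions of signed measures. A single matrix, computed from the selection indices, removes all such functions to high accuracy while keeping the variation that identifies the model. We estimate the control function only to reduce variance, and a logarithmic rate is enough for that.

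Section 2 reviews earlier work and presents the model. Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. The formal assumptions and all proofs are in the Appendix.

## 2 Methodology

Newey et al. (1999) develop nonparametric control functions for triangular systems. Das et al. (2003) add sample selection, including multiple selection rules. Their error bounds contain the series approximation error of the control function. With $N$ terms and a Lipschitz function of $p$ arguments, this error is of order $N^{-1/p}$.

Ichimura and Lee (1991) and Kim (2026) estimate multiple index models by smoothing over the indices. Dahl (2002) reduces their number through an index sufficiency assumption. Ozabaci et al. (2014) and Ozabaci (n.d.) take the control function to be additive and use a final kernel step, as in Horowitz and Mammen (2004). Fan et al. (2024) allow many covariates but a scalar control. To our knowledge, no earlier result gives oracle efficiency with a nonadditive control function of arbitrary dimension and fixed smoothness.

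Several of our tools come from elsewhere. Recentering a regressor over counterfactual assignments goes back to Robins et al. (1992) and Borusyak and Hull (2023). Van der Laan (2017) and Fang et al. (2021) show that functions generated by signed measures largely escape the curse of dimensionality. Hirshberg and Wager (2021) combine balancing weights with a regression that is merely consistent. These last results do not apply directly here, since our control function is only Lipschitz in the residuals. The dyadic decomposition of orthants is standard in discrepancy theory (Matoušek et al., 2020), and the likelihood ratio bound for Laplace noise is that of Dwork et al. (2006). Our lower bound adapts the mixture constructions of Ritov and Bickel (1990) and Robins et al. (2009).

### 2.1 Sample Selection Model with Endogenous Regressors

Let $Z$ collect the instruments and exogenous covariates. The model is

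$$
\begin{cases}
Y^*=g_1(X_1)+\cdots+g_d(X_d)+\varepsilon_B,\\
X_k=\pi_k(Z)+U_k, & k=1,\dots,d,\\
B_l=1\{V_l<m_l(Z)\}, & l=1,\dots,L,\\
D=1\{B\in\mathcal B\},\quad Y=DY^*,
\end{cases}
\tag{2.1}
$$

where $L\ge1$, $\mathcal B\subset\{0,1\}^L$, and $\big((\varepsilon_b)_{b\in\{0,1\}^L},U,V\big)$ is independent of $Z$. We observe $(Y,D,X,Z)$, together with any data used to estimate the first stages.

The first $q$ regressors are endogenous. For $k>q$, $U_k=0$ and $\pi_k$ is known. We identify $u\in\mathbb R^q$ with $(u,0)\in\mathbb R^d$, and write $T=\pi(Z)$, $M=m(Z)$ and $g(x)=\sum_kg_k(x_k)$.

The case $q=L=1$ gives the equations of Model 1 in Ozabaci (n.d.). Taking $D=\prod_lB_l$ gives multiple hurdles. It also gives multinomial choice, when the $M_l$ and $V_l$ are utility differences. The outcome error may depend on $B$, so binary endogenous regressors with heterogeneous effects can be absorbed in it.

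Independence implies

$$
E(Y\mid X,Z,D=1)=g(X)+\lambda(U,M),
\tag{2.2}
$$

where the control function $\lambda$ has $q+L$ arguments.

### 2.2 Why Additivity of the Control Function Fails

Let $q=L=1$ and $D=B_1$. Suppose $V=\rho U+\sqrt{1-\rho^2}\,V'$ and $\varepsilon=\gamma_1U+\gamma_2V'+e'$, where $|\rho|<1$ and $U,V',e'$ are independent standard normal variables. Then

$$
\lambda(u,m)=\gamma_1u-\gamma_2\,\frac{\phi}{\Phi}\!\left(\frac{m-\rho u}{\sqrt{1-\rho^2}}\right).
$$

The inverse Mills ratio is analytic and not affine. Hence $\lambda$ is additive on an open set only if $\gamma_2\rho=0$.

This misspecification can affect the structural function. Let $U$ be standard normal, let $V$ be independent and uniform on $[0,1]$, and take $\varepsilon=UV$, $g=0$ and $M\in(0,1)$. With $g$ at its true value, the best additive control leaves the regression residual $U\{M-E(M\mid D=1)\}/2$. In the selected sample, its covariance with $X_1^2$ is $\operatorname{Cov}(M,T_1\mid D=1)$. Whenever this is nonzero, the true $g$ does not minimize the population criterion of the additive estimator.

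### 2.3 Identification

We trim the residuals to a fixed compact box $\mathcal U\subset\mathbb R^q$, with units chosen so that its volume is one. Let $U^\circ$ be uniform on $\mathcal U$ and independent of $Z$, and let $X^\circ=T+U^\circ$. We normalize $Eg_k(X_k^\circ)=0$, so the intercept belongs to $\lambda$. When $q=0$ there is no trimming, and all references to $U$ and integrals over $\mathcal U$ are dropped.

Our rank condition is that, for some $\kappa>0$ and all additive $f$ with square integrable components,

$$
E\operatorname{Var}\{f(X^\circ)\mid U^\circ,M\}\ge\kappa\sum_{k=1}^d\operatorname{Var}f_k(X_k^\circ).
\tag{2.3}
$$

This quantifies the identification condition of Das et al. (2003): no nontrivial additive function of the regressors is a function of the controls. It involves only the distribution of $(T,M)$. Part (ii) below shows that one excluded instrument can serve for both corrections.

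**Proposition 2.1** *Condition (2.3) holds in each of the following cases. So does the density condition A5(i) of the Appendix, at interior points of the support of $X_k^\circ$.*

*(i) The vector $(T,M)$ is supported on a box, with density bounded above and away from zero.*

*(ii) We have $d=2$ and $q=L=1$, and $Z=(Z_1,Z_2)$ is supported on $[0,1]^2$ with density bounded above and away from zero. Moreover,*

$$X_2=Z_1,\qquad T_1=\varphi_1(Z_1)+\varphi_2(Z_2),\qquad M=\chi_1(Z_1)-\chi_2(Z_2).$$

*The four functions have continuous positive derivatives on $[0,1]$, and $\varphi_2$ is not an affine function of $\chi_2$.*

## 3 Estimation

We use three independent samples of size $n$. The indices are scaled so that $M\in[1/4,3/4]^L$.

**Step 1 (first sample).** Obtain estimators $\widehat\pi$ and $\widehat m$, and let $\eta$ be a bound on their uniform error. For each unit in the other two samples, set

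$$
\widehat T_i=\widehat\pi(Z_i),\qquad \widehat U_i=X_i-\widehat T_i,\qquad S_i=D_i1\{\widehat U_i\in\mathcal U\}.
$$

Draw a vector $\xi_i$ of $L$ independent standard Laplace variables. Let $\widetilde M_i$ be $\widehat m(Z_i)+\eta\xi_i$, clipped to $[1/8,7/8]^L$. The added noise stops small errors in $\widehat m$ from absorbing the identifying variation in $Z$.

*The balancing matrix.* Fix an integer $J$. For $j\in\{0,1,\dots\}^L$, let $|j|=\max_lj_l$. Let $\mathcal R_j$ be the regular partition of $[0,1)^L$ into half-open boxes with side lengths $2^{-j_l}/J$. We call the boxes of $\mathcal R_0$ coarse cells. Within a sample, define

$$
\Omega_{ii'}=\sum_j2^{-|j|/2}\,1\{\widetilde M_i,\widetilde M_{i'}\text{ lie in the same box of }\mathcal R_j\},
\qquad A=(I+\Omega/\nu)^{-1},
$$

where $\nu>0$. The instrument associated with a function $f$ is

$$
f_i^A=\sum_{i'=1}^nA_{ii'}\,f(\widehat T_{i'}+\widehat U_i).
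\tag{3.1}
$$

The sum includes unselected units. Its terms evaluate $f$ at the regressors that unit $i$ would have had under the instruments of unit $i'$.

**Step 2 (second sample).** Choose an $N$-dimensional space of univariate Lipschitz functions that contains the constants, such as a spline space. Let $\mathcal G$ be the additive functions with components in this space. With $\nu=JN$, minimize

$$
\sup\Big\{\frac1n\sum_iS_i\{Y_i-f(X_i)\}\psi_i^A:\ \psi\in\mathcal G,\ \ \frac1n\sum_i\int_{\mathcal U}\psi(\widehat T_i+u)^2du\le1\Big\}
\tag{3.2}
$$

over those $f\in\mathcal G$ whose components are bounded by $J$ and are $J$-Lipschitz. This is a convex GMM problem. Center each component of the minimizer so that $n^{-1}\sum_i\int_{\mathcal U}\widetilde g_k(\widehat T_{ik}+u_k)du=0$, and call the result $\widetilde g$.

**Step 3 (second sample).** Cut $\mathcal U$ into a regular grid of $J^q$ boxes, and cross these with the coarse cells. On each resulting cell, let $\widetilde\lambda$ be the average of $Y_i-\widetilde g(X_i)$ over units with $S_i=1$ and $(\widehat U_i,\widetilde M_i)$ in that cell. Set it to zero on empty cells, and clip it to $[-J,J]$.

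**Step 4 (third sample).** Fix a component $k$, a point $x$, a kernel $K$ and a bandwidth $h$. Put

$$
W(y)=\frac1hK\Big(\frac{y-x}h\Big)\begin{pmatrix}1\\(y-x)/h\end{pmatrix},
\qquad
\Gamma=\frac1n\sum_iS_iW(X_{ik})\Big(1,\ \frac{X_{ik}-x}h\Big).
$$

Let $R_i=Y_i-\widetilde g(X_i)-\widetilde\lambda(\widehat U_i,\widetilde M_i)$. With $\nu=n^{1/5}/J^{L+3}$, define

$$
\begin{pmatrix}\widehat g_k(x)\\ h\,\widehat{\dot g}_k(x)\end{pmatrix}
=\Gamma^{-1}\frac1n\sum_iS_i\big\{W(X_{ik})\,\widetilde g_k(X_{ik})+W_i^AR_i\big\},
\tag{3.3}
$$

where (3.1) is applied to $W$ as a function of the $k$th coordinate. If $A$ were the identity, (3.3) would be the usual local linear regression of partial residuals.

## 4 Asymptotic Properties

The Appendix lists the assumptions. A1 is random sampling from (2.1). A2 imposes third moments, overlap, a weighted bound on the density of each $V_l$, and Lipschitz continuity in $u$. It does not require $V$ to have a joint density. A3 contains the rank condition and the approximation error $\alpha_N$ of the sieve. A4 bounds the first stage error by $\eta$. A5 gives the local density and kernel conditions at $x$.

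**Theorem 4.1** *Under Assumptions A1–A4, for any sequence $J\to\infty$,*

$$
\sum_{k=1}^d\|\widetilde g_k-g_k\|_{L^2(X_k^\circ)}=O_P(\tau_n),
\qquad
\tau_n=J^{(L+3)/2}\sqrt{N/n}+\alpha_N+J\eta.
$$

Suppose the components have Hölder smoothness $s\ge1$. Splines of sufficient degree give $\alpha_N=O(N^{-s})$ (Schumaker, 2007). If $N\asymp n^{1/(2s+1)}$ and $\eta=O(n^{-s/(2s+1)})$, the rate is $n^{-s/(2s+1)}$ times a factor that we may let diverge as slowly as we wish. Without that factor, this is the optimal rate for additive regression with neither selection nor endogeneity (Stone, 1985).

For the main result, let $e=Y-g(X)-\lambda(U,M)$ on the selected sample. Let $g_k^{\rm or}(x)$ and $\dot g_k^{\rm or}(x)$ come from the infeasible local linear regression of $g_k(X_{ik})+e_i$ on $X_{ik}$ among third sample units with $S_i=1$, using the same $K$ and $h$. Write $p_k$ for the sub-density of $X_k$ on $\{D=1,U\in\mathcal U\}$, and put

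$$
\sigma_k^2(y)=E(e^2\mid X_k=y,D=1,U\in\mathcal U),\qquad \upsilon_{rt}=\int v^rK(v)^t\,dv.
$$

**Theorem 4.2** *Let Assumptions A1–A5 hold with $\eta=n^{-a}$ for some $a>2/5$. Let the components of $g$ have Hölder smoothness $s>2$. Use splines of degree at least $s$ with equally spaced knots, and take $N\asymp n^{1/(2s+1)}$, $J=\lceil\log n\rceil$ and $h\asymp n^{-1/5}$. Then, for any fixed $d$, $q$ and $L$:*

*(i) $\sqrt{nh}\,\{\widehat g_k(x)-g_k^{\rm or}(x)\}\xrightarrow{P}0$ and $\sqrt{nh^3}\,\{\widehat{\dot g}_k(x)-\dot g_k^{\rm or}(x)\}\xrightarrow{P}0$;*

*(ii) $\sqrt{nh}\,\{\widehat g_k(x)-g_k(x)-\tfrac12\upsilon_{21}h^2\ddot g_k(x)\}\xrightarrow{D}\mathcal N\big(0,\ \upsilon_{02}\sigma_k^2(x)/p_k(x)\big)$;*

*(iii) $\sqrt{nh^3}\,\{\widehat{\dot g}_k(x)-\dot g_k(x)\}\xrightarrow{D}\mathcal N\big(0,\ \upsilon_{22}\sigma_k^2(x)/\{\upsilon_{21}^2p_k(x)\}\big)$.*

The component may be endogenous or exogenous. The variance is the one that remains after subtracting the entire nonadditive control function. Sample splitting need not cost precision. We can rotate the roles of the three samples, and add the three matrices $\Gamma$ and the three sums in (3.3). The proof applies to each rotation, so the theorem then holds with $3n$ in place of $n$.

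The next result shows that (2.2) alone cannot deliver this conclusion.

**Theorem 4.3** *Let $\mathcal P$ be the class of distributions with the following properties:*

- *$Z=(T,M)$ has density bounded above and away from zero on its support $[-1,1]^d\times[1/4,3/4]^L$, and $X=T+U$.*
- *$E(U\mid Z)=0$, and the conditional density of $U$ is Lipschitz and bounded away from zero on its support $[-1,1]^q$.*
- *$P(D=1\mid Z,U)=\prod_lM_l$ and $|Y|\le1$.*
- *Equation (2.2) holds with $g(x)=\theta x_1$ and Lipschitz $\lambda$.*

*For suitable bounds in this definition, depending only on $d$, $q$ and $L$, there is $c>0$ such that, for all large $n$,*

$$
\inf_{\widehat\theta}\sup_{P\in\mathcal P}P\big(|\widehat\theta-\theta|\ge c\,n^{-4/(q+L)}\big)\ge\frac14 .
$$

In this class the first stages are known, the rank condition holds, and $g$ is linear. Even so, the rate $n^{-2/5}$ is unattainable once $q+L>10$. The structural model (2.1) therefore contains information that is lost in passing to (2.2).

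### 4.1 Linear Models and Discrete Regressors

The proof of Theorem 4.1 uses (2.3) only for $f\in\mathcal G$. For a linear outcome equation we can take $N=2$ and $\alpha_N=0$, and the rank condition reduces to nonsingularity of $E\operatorname{Var}(T\mid M)$. With root-$n$ first stages, the slopes then converge at rate $n^{-1/2}$ up to an arbitrarily slowly diverging factor. Under A1–A4, this covers multinomial selection with any fixed number of alternatives, with no index sufficiency assumption.

Suppose next that $B$ contains discrete endogenous regressors and is observed for selected units. If the assumptions hold with $\mathcal B$ replaced by each single selected pattern, we can apply the procedure pattern by pattern and add the sums in (3.3). The result is equivalent to the oracle that also knows the control function within each pattern. The effects of the discrete regressors are treated as nuisance terms.

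## 5 Conclusion

When the errors are independent of the instruments, and under the regularity conditions stated here, oracle efficiency requires additivity of the structural function only. The control function may have any fixed dimension and need only be Lipschitz. Under conditional mean restrictions alone, its dimension limits the attainable rate.

Our results have limits. We take accurate first stages as given; Wu et al. (2026) study regression on estimated covariates and the role of first stage error. The oracle uses the same trimming as our estimator. The dimensions are fixed, and the constants grow at least exponentially in $L$. Our tuning rules are asymptotic, and we have not studied finite sample performance.

## References

Borusyak, K., and Hull, P. (2023), "Nonrandom Exposure to Exogenous Shocks," *Econometrica*, 91, 2155–2185.

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80, 580–598.

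Dahl, G. B. (2002), "Mobility and the Return to Education: Testing a Roy Model with Multiple Markets," *Econometrica*, 70, 2367–2420.

Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70, 33–58.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006), "Calibrating Noise to Sensitivity in Private Data Analysis," *Theory of Cryptography*, 265–284.

Fan, Q., Guo, Z., Mei, Z., and Zhang, C.-H. (2024), "Inference for Nonlinear Endogenous Treatment Effects Accounting for High-Dimensional Covariate Complexity," arXiv:2310.08063.

Fang, B., Guntuboyina, A., and Sen, B. (2021), "Multivariate Extensions of Isotonic Regression and Total Variation Denoising via Entire Monotonicity and Hardy–Krause Variation," *Annals of Statistics*, 49, 769–792.

Hirshberg, D. A., and Wager, S. (2021), "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206–3227.

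Horowitz, J. L., and Mammen, E. (2004), "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412–2443.

Ichimura, H., and Lee, L.-F. (1991), "Semiparametric Least Squares Estimation of Multiple Index Models: Single Equation Estimation," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Kim, D. (2026), "Identification and Estimation of Semiparametric Multilayered Sample Selection Models," arXiv:2605.25519.

Matoušek, J., Nikolov, A., and Talwar, K. (2020), "Factorization Norms and Hereditary Discrepancy," *International Mathematics Research Notices*, 2020, 751–780.

Newey, W. K., Powell, J. L., and Vella, F. (1999), "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67, 565–603.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary manuscript, University of Connecticut.

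Ozabaci, D., Henderson, D. J., and Su, L. (2014), "Additive Nonparametric Regression in the Presence of Endogenous Regressors," *Journal of Business & Economic Statistics*, 32, 555–575.

Ritov, Y., and Bickel, P. J. (1990), "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925–938.

Robins, J. M., Mark, S. D., and Newey, W. K. (1992), "Estimating Exposure Effects by Modelling the Expectation of Exposure Conditional on Confounders," *Biometrics*, 48, 479–495.

Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press.

Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *Annals of Statistics*, 13, 689–705.

van der Laan, M. J. (2017), "A Generally Efficient Targeted Minimum Loss Based Estimator Based on the Highly Adaptive Lasso," *International Journal of Biostatistics*, 13(2).

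Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026), "On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score," arXiv:2607.27685.

## 6 Appendix

### 6.1 List of Terms

- $C$ and $c$ are positive constants that do not depend on $n$, $N$ or $J$.
- $\bar\varepsilon=1+\max_b|\varepsilon_b|$, and $\varepsilon_i$ is the realized outcome error of unit $i$.
- $B(m)=(1\{V_l<m_l\})_{l\le L}$ and $D(m)=1\{B(m)\in\mathcal B\}$.
- For $r=0,1$, $a_r(u,m)=f_U(u)\,E\{D(m)\,\varepsilon_{B(m)}^r\mid U=u\}$, where $f_U$ is the density of $U$, or $1$ if $q=0$. Thus $\lambda=a_1/a_0$.
- $[-t_0,t_0]$ contains a neighborhood of the support of every $X_k^\circ$. Sieves, bounds and smoothness refer to this interval.
- $\mathcal L$ is the class of additive functions whose components are bounded by one and are $1$-Lipschitz.
- $\|f\|_\circ$ is the norm of $f$ in $L^2(X^\circ)$.
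- An *array* is a family $\psi=(\psi_i(u))_{i\le n,\,u\in\mathcal U}$. We put $\langle\psi,\psi'\rangle=n^{-1}\sum_i\int_{\mathcal U}\psi_i\psi_i'\,du$, with norm $\|\cdot\|$. Matrices act on the index $i$, and arrays multiply pointwise.
- A function $f$ gives two arrays, $[f]_i(u)=f(\widehat T_i+u)$ and $[f]^\circ_i(u)=f(T_i+u)$. In particular, $f(X_i)=[f]_i(\widehat U_i)$ and $f_i^A=(A[f])_i(\widehat U_i)$.
- $\mathbf a_r$ is the array $a_r(u+\widehat T_i-T_i,M_i)$, and $\widetilde{\mathbf a}_r$ is the array $a_r(u,\widetilde M_i)$.
- $\mathcal Z$ is the $\sigma$-field generated by the earlier samples and the $(Z_i,\xi_i)$ of the current sample.

### 6.2 Assumptions

**Assumption A1.** The observations are IID from (2.1), with errors independent of $Z$.

**Assumption A2.** For all $u$ in an open box containing $\mathcal U$:

(i) $f_U(u)\,E(\bar\varepsilon^3\mid U=u)\le C$.

(ii) $f_U(u)\,E(\bar\varepsilon\,1\{V_l\in I\}\mid U=u)\le C|I|$ for every interval $I$ and every $l$.

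(iii) $a_0$ and $a_1$ are $C$-Lipschitz in $u$ for every $m\in[0,1]^L$.

(iv) $a_0(u,m)\ge c$ for every $m$ in the support of $M$.

**Assumption A3.** $T$ is bounded, $M\in[1/4,3/4]^L$, and (2.3) holds. Also $g\in C\mathcal L$, and some $g^N\in\mathcal G\cap C\mathcal L$ satisfies $\max_k\|g_k^N-g_k\|_\infty\le\alpha_N$.

**Assumption A4.** With probability tending to one, every coordinate of $\widehat\pi-\pi$ and $\widehat m-m$ is bounded by $\eta$ in absolute value on the support of $Z$. Here $\eta>0$ is deterministic and $\eta\log n\to0$. For $k>q$, $\widehat\pi_k=\pi_k$.

**Assumption A5.**

(i) Let $Q$ be either $(U^\circ,M)$ or any $X_{k'}^\circ$ with $k'\ne k$. Near $x$, $X_k^\circ$ has a conditional density $f(y\mid Q)$, and $\sup_yEf(y\mid Q)^2<\infty$.

(ii) $p_k$ and $\sigma_k^2$ are continuous and positive at $x$.

(iii) $K$ is a bounded symmetric density supported on $[-1,1]$.

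Jointly normal errors satisfy A2 on every bounded box when $(U,V)$ has a nonsingular covariance matrix and $\mathcal B$ is nonempty. Root-$n$ estimators of linear indices in bounded covariates satisfy A4 with $\eta=n^{-a}$ for every $a<1/2$.

### 6.3 Lemmas

We condition throughout on the first sample and work on the event in A4. By independence and A2(i), every $\mathcal Z$-measurable array $\psi$ satisfies

$$
\begin{aligned}
E\Big\{n^{-1}\sum_iS_i\varepsilon_i^r\,\psi_i(\widehat U_i)\,\Big|\,\mathcal Z\Big\}&=\langle\mathbf a_r,\psi\rangle,\qquad r=0,1,\\
E\Big\{n^{-1}\sum_iS_i(1+\varepsilon_i^2)\,\psi_i(\widehat U_i)^2\,\Big|\,\mathcal Z\Big\}&\le C\|\psi\|^2 .
\end{aligned}
\tag{6.1}
$$

By A2(ii), $a_r$ is Lipschitz in $m$. Together with A2(iii), this gives

$$
|\mathbf a_{r,i}(u)-\widetilde{\mathbf a}_{r,i}(u)|\le C\eta(1+|\xi_i|),
\tag{6.2}
$$

where $|\xi_i|$ is the maximum norm. By A2(iv), $\lambda$ is bounded and Lipschitz on the relevant set. We also have $P(|\xi_i|>2\log n)\le Ln^{-2}$.

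**Lemma 6.1** *For every $\nu>0$ and every configuration of the $\widetilde M_i$:*

*(i) $0\preceq A\preceq I$ and $(I-A)_{ii}\le C/\nu$.*

*(ii) $A$ commutes with multiplication by any array that, for each $u$, is constant within coarse cells.*

*(iii) $\|A\widetilde{\mathbf a}_r\|\le CJ^{L/2}\sqrt{\nu/n}$ for $r=0,1$.*

**Proof.** The matrix $\Omega$ is positive semidefinite and block diagonal over the coarse cells. Its diagonal entries equal $\sum_j2^{-|j|/2}<\infty$. Since $I-A\preceq\Omega/\nu$, parts (i) and (ii) follow.

For (iii), fix $u$ and $r$. For $t\in[0,1)$ and an integer $v\ge0$, let $t_{(v)}$ be the left endpoint of the grid interval of length $2^{-v}/J$ that contains $t$. Put

$$I_0(t)=(-\infty,t_{(0)}),\qquad I_v(t)=[t_{(v-1)},t_{(v)})\quad\text{for }v\ge1.$$

These sets partition $(-\infty,t)$. The set $I_v(t)$ depends on $t$ only through its level $v$ interval. For $v\ge1$ it is either empty or the left neighbor of that interval. Hence different level $v$ intervals give disjoint sets, each of length at most $2^{-v}$.

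Any function on $\{0,1\}^L$ is a multilinear polynomial. Therefore

$$
D(m)\,\varepsilon_{B(m)}^r=\sum_{F\subset\{1,\dots,L\}}\gamma_F\prod_{l\in F}1\{V_l<m_l\},
\qquad |\gamma_F|\le2^L\bar\varepsilon,
$$

where the $\gamma_F$ do not depend on $m$. Expand each indicator over the partition above, and assign level $j_l=0$ to the coordinates outside $F$. Taking expectations gives

$$
a_r(u,m)=\sum_j\sum_{R\in\mathcal R_j}c_R\,1\{m\in R\},
$$

where, for $m\in R\in\mathcal R_j$,

$$
|c_R|\le4^Lf_U(u)\,E\Big[\bar\varepsilon\prod_{l:\,j_l\ge1}1\{V_l\in I_{j_l}(m_l)\}\,\Big|\,U=u\Big].
$$

Keeping only a coordinate with the largest $j_l$, A2(i)–(ii) give $\max_{R\in\mathcal R_j}|c_R|\le C2^{-|j|}$. Disjointness gives $\sum_{R\in\mathcal R_j}|c_R|\le CJ^L$, because each coordinate with $j_l=0$ contributes a factor $J$. Thus

$$
\sum_j2^{|j|/2}\sum_{R\in\mathcal R_j}c_R^2\le CJ^L\sum_j2^{-|j|/2}\le CJ^L.
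$$

For $y\in\mathbb R^n$, we have $y'\Omega y=\sum_j2^{-|j|/2}\sum_{R\in\mathcal R_j}\big(\sum_{i:\widetilde M_i\in R}y_i\big)^2$. The Cauchy–Schwarz inequality now yields

$$
\Big|\sum_iy_i\,a_r(u,\widetilde M_i)\Big|^2\le CJ^L\,y'\Omega y.
$$

Take $y=Az$ for a Euclidean unit vector $z$, and use $A\Omega A\preceq\nu I$. Maximizing over $z$ gives $\sum_i(A\widetilde{\mathbf a}_r)_i(u)^2\le CJ^L\nu$. Integrate over $u$ and divide by $n$. ■

**Lemma 6.2** *For square integrable $F=F(Z,U^\circ)$,*

$$
E\operatorname{Var}(F\mid U^\circ,\widetilde M)\ge e^{-L}E\operatorname{Var}(F\mid U^\circ,M).
$$

*If $F\ge0$, then also $E\{E(F\mid U^\circ,\widetilde M)^2\}\le e^{5L}E\{E(F\mid U^\circ,M)^2\}$.*

**Proof.** Let $M^\circ$ be $M+\eta\xi$, clipped in the same way as $\widetilde M$. Given $Z$, the Laplace density and A4 show that the laws of $\widetilde M$ and $M^\circ$ are within a factor $e^{L}$ of each other. Also, $M^\circ$ is independent of $Z$ given $(U^\circ,M)$. So for any function $b$,

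$$
E\{F-b(U^\circ,\widetilde M)\}^2\ge e^{-L}E\{F-b(U^\circ,M^\circ)\}^2\ge e^{-L}E\operatorname{Var}(F\mid U^\circ,M).
$$

For $F\ge0$, Bayes' rule gives $E(F\mid U^\circ,\widetilde M=m)\le e^{2L}E(F\mid U^\circ,M^\circ=m)$. Square this, change the marginal law at a cost of $e^L$, and apply Jensen's inequality. ■

**Lemma 6.3** *Let $\mathbb V(f)$ be a random vector that is linear in $f$ and is formed from finite sums and integrals of $f$. Suppose $E|\mathbb V(f)|^2\le\sigma^2$ for $f=1$ and for every $f=1\{x_k>y\}$. Then $E\sup_{f\in\mathcal L}|\mathbb V(f)|\le C\sigma$.*

**Proof.** Write $f_k(t)=f_k(-t_0)+\int_{-t_0}^{t_0}\dot f_k(y)1\{t>y\}dy$. Then

$$
\sup_{f\in\mathcal L}|\mathbb V(f)|\le d\,|\mathbb V(1)|+\sum_k\int_{-t_0}^{t_0}|\mathbb V(1\{x_k>y\})|\,dy.
$$

Take expectations. ■

**Lemma 6.4** *Let $\nu=JN$ with $J\to\infty$. Uniformly over $f\in\mathcal G\cap CJ\mathcal L$ with $Ef_k(X_k^\circ)=0$ for all $k$:*

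*(i) $\|[f]\|\le\|f\|_\circ+O_P(\tau_n)$;*

*(ii) $\langle\mathbf a_0[f],A[f]\rangle\ge\{c-o_P(1)\}\|f\|_\circ^2-O_P(\tau_n)\|f\|_\circ-O_P(\tau_n^2)$.*

**Proof.** For a function $f$, decompose $[f]^\circ=b^f+r^f$, where $b_i^f(u)=E\{f(T_i+u)\mid\widetilde M_i\}$. Given all the $\widetilde M_i$, the matrix $A$ is fixed and the rows of $r^f$ are independent and centered. Let $(\psi_t)$ be an orthonormal basis of $\mathcal G$ in $L^2(X^\circ)$, ignoring null functions. It has at most $dN$ elements.

Consider the three random vectors with $t$th coordinates

$$
\langle[f]^\circ,[\psi_t]^\circ\rangle-E\langle[f]^\circ,[\psi_t]^\circ\rangle,\qquad
\langle r^f,r^{\psi_t}\rangle-E\langle r^f,r^{\psi_t}\rangle,\qquad
\langle r^f,Ab^{\psi_t}\rangle.
$$

If $|f|\le1$, every coordinate has second moment at most $C/n$. The first two are centered IID averages. For the third, condition on the $\widetilde M_i$ and use $E\|Ab^{\psi_t}\|^2\le1$.

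By Lemma 6.3, all three vectors are $O_P(J\sqrt{N/n})$ uniformly over $CJ\mathcal L$. Take their inner products with the coefficient vector of $f$ in the basis $(\psi_t)$. This shows that each of

$$
\|[f]^\circ\|^2-\|f\|_\circ^2,\qquad
\|r^f\|^2-E\operatorname{Var}\{f(X^\circ)\mid U^\circ,\widetilde M\},\qquad
\langle r^f,Ab^f\rangle
\tag{6.3}
$$

is $O_P(\tau_n)\|f\|_\circ$. Since $\|[f]-[f]^\circ\|\le CJ\eta$, part (i) follows.

Because $I-A$ is positive semidefinite,

$$
\langle r^f,(I-A)r^f\rangle\le\|f\|_\circ^2\sum_t\langle r^{\psi_t},(I-A)r^{\psi_t}\rangle.
$$

Only the diagonal of $I-A$ contributes to the expectation of this sum. By Lemma 6.1(i), that expectation is at most $CdN/\nu=O(1/J)$.

Next,

$$
\langle[f]^\circ,A[f]^\circ\rangle\ge\|r^f\|^2-\langle r^f,(I-A)r^f\rangle+2\langle r^f,Ab^f\rangle.
$$

By (6.3), Lemma 6.2 and (2.3), the right side is at least

$$
\{e^{-L}\kappa/d-o_P(1)\}\|f\|_\circ^2-O_P(\tau_n)\|f\|_\circ.
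$$

Replacing $[f]^\circ$ by $[f]$ costs at most $O_P(\tau_n)\|f\|_\circ+O_P(\tau_n^2)$.

Finally, choose one unit $i^*$ in each occupied coarse cell, and set $\bar{\mathbf a}_i(u)=a_0(u,M_{i^*})$ for all units $i$ in that cell. Then $\bar{\mathbf a}\ge c$, and

$$\sup|\mathbf a_0-\bar{\mathbf a}|=O_P(1/J+\eta\log n)=o_P(1).$$

By Lemma 6.1(i)–(ii), $\langle\bar{\mathbf a}[f],A[f]\rangle\ge c\langle[f],A[f]\rangle$. Replacing $\bar{\mathbf a}$ by $\mathbf a_0$ costs $o_P(1)\|[f]\|^2$. With (i), this proves (ii). ■

### 6.4 Proof of Theorem 4.1

Let $\mathbb M(f,\psi)=n^{-1}\sum_iS_i\{\varepsilon_i-(f-g)(X_i)\}\psi_i^A$ be the moment in (3.2). By (6.1),

$$
E\{\mathbb M(f,\psi)\mid\mathcal Z\}=\langle\mathbf a_1,A[\psi]\rangle-\langle\mathbf a_0[f-g],A[\psi]\rangle.
$$

By Lemma 6.1(iii) and (6.2),

$$
\|A\mathbf a_r\|=O_P\big(J^{(L+1)/2}\sqrt{N/n}+\eta\big)=O_P(\tau_n/J).
\tag{6.4}
$$

Now choose $\psi_t\in\mathcal G$ so that the arrays $[\psi_t]$ form an orthonormal basis of $\{[\psi]:\psi\in\mathcal G\}$. Let $\zeta_i$ be either $\varepsilon_i$ or a function of $X_i$ bounded by one. By (6.1), the conditional variances of $n^{-1}\sum_iS_i\zeta_i(\psi_t)_i^A$ sum over $t$ to at most $CdN/n$. Apply Lemma 6.3 conditionally on $\mathcal Z$. Uniformly over feasible $f$ and over $\psi\in\mathcal G$, we obtain

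$$
\mathbb M(f,\psi)=-\langle\mathbf a_0[f-g^N],A[\psi]\rangle+O_P(\tau_n)\|[\psi]\|.
\tag{6.5}
$$

The function $g^N$ is feasible for large $n$, so the minimum of (3.2) is $O_P(\tau_n)$. Let $f^*$ be the minimizer. Let $\delta$ be $f^*-g^N$ with each component centered under the law of $X^\circ$. The constant removed is $O(J)$, so by (6.4) its effect on (6.5) is $O_P(\tau_n)\|[\psi]\|$. Taking $\psi=\delta$ gives

$$
\langle\mathbf a_0[\delta],A[\delta]\rangle\le O_P(\tau_n)\|[\delta]\|.
$$

Lemma 6.4 then yields $\{c-o_P(1)\}\|\delta\|_\circ^2\le O_P(\tau_n)\|\delta\|_\circ+O_P(\tau_n^2)$. Hence $\|\delta\|_\circ=O_P(\tau_n)$. By (2.3), $\sum_k\|\delta_k\|_\circ^2\le\|\delta\|_\circ^2/\kappa$.

It remains to account for the centering. By Lemma 6.3, the constants subtracted in Step 2 differ from the population means of the $f_k^*$ by $O_P(Jn^{-1/2}+J\eta)$. The means of the $g_k^N$ are $O(\alpha_N)$. Both are $O_P(\tau_n)$. ■

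### 6.5 Proof of Theorem 4.2

Here $\tau_n=O(n^{-2/5-c})$ for some $c>0$. So $\tau_n$ and $\eta$ remain $o(n^{-2/5})$ after multiplication by any fixed power of $J$. Put $\delta=\widetilde g-g$ and $\delta_{-k}=\delta-\delta_k$. Let $E_*$ denote expectation over a new unit, given the first two samples. Theorem 4.1 gives $E_*\{S\delta(X)^2\}=O_P(\tau_n^2)$.

We treat the two coordinates of $W$ separately. Let $w(y)=h^{-1}1\{|y-x|\le2h\}$. Since $\eta\le h$ for large $n$,

$$
|W(\widehat T_k+u_k)|\le Cw(T_k+u_k).
$$

By A5(i) and Minkowski's inequality, for each $Q$ listed there,

$$
E\big[E\{w(X_k^\circ)\mid Q\}^2\big]\le C.
\tag{6.6}
$$

In particular, $Ew(X_k^\circ)\le C$ and $Ew(X_k^\circ)^2\le C/h$.

*Part 1: the estimated control function.* We claim that

$$
E_*\big[S\,W(X_k)^2\{\widetilde\lambda(\widehat U,\widetilde M)-\lambda(U,M)\}^2\big]=o_P(1/h).
\tag{6.7}
$$

For each cell in Step 3, consider the second sample averages of $S$, $S\varepsilon$ and $S\delta(X)$, each multiplied by the cell indicator. By Chebyshev's inequality and Lemma 6.3, their deviations from their $E_*$-means sum over the cells to $O_P(J^{q+L+1}n^{-1/2})$. The third mean is $O_P(\tau_n)$ uniformly over cells.

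Call a cell heavy if a unit falls in it with $S=1$ with probability at least $n^{-1/4}$. Uniformly over heavy cells,

$$\widetilde\lambda=E\{\lambda(U,M)\mid S=1,\text{ cell}\}+o_P(1).$$

Among units in one cell with $|\xi|\le2\log n$, the value of $\lambda(U,M)$ varies by $O(1/J+\eta\log n)$. The remaining units have probability at most $Ln^{-2}$. Thus $S|\widetilde\lambda-\lambda|$ is uniformly $o_P(1)$ outside a set of probability $O(J^{q+L}n^{-1/4})$. That set contributes $O(J^{q+L+2}n^{-1/4}h^{-2})=o(1/h)$ to the left side of (6.7), which proves the claim.

*Part 2: balancing changes the kernel weights little.* In the third sample, put

$$
H=(I-A)[W],\qquad \bar b_i(u)=E\big(|[W]_i(u)|\,\big|\,\widetilde M_i\big).
$$

By Lemma 6.2 and (6.6), $\|\bar b\|=O_P(1)$. Write $[W]=b+r$, where $b_i$ is the conditional mean given $\widetilde M_i$. Then $|b|\le\bar b$, and

$$\|H\|^2\le2\|\bar b\|^2+2\langle r,(I-A)r\rangle.$$

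By Lemma 6.1(i), the last inner product has expectation at most $C/(\nu h)$. Hence

$$
\|H\|^2=O_P(J^{L+3}).
\tag{6.8}
$$

*Part 3: the conditional mean.* The difference between (3.3) and its oracle counterpart is $\Gamma^{-1}\Xi$, where

$$
\Xi=\frac1n\sum_iS_i\big\{W(X_{ik})(\delta_k(X_{ik})-e_i)+W_i^AR_i\big\}.
$$

On $\{S_i=1\}$ we have $R_i=\varepsilon_i-\widetilde\lambda(\widehat U_i,\widetilde M_i)-\delta(X_i)$. Also $E(e\mid Z,U,D=1)=0$. Regard $\widetilde\lambda$ as the array $\widetilde\lambda(u,\widetilde M_i)$. Then (6.1) gives

$$
E(\Xi\mid\mathcal Z)=\langle\mathbf a_1-\widetilde\lambda\mathbf a_0,A[W]\rangle-\langle\mathbf a_0[\delta_{-k}],[W]\rangle+\langle\mathbf a_0[\delta],H\rangle.
\tag{6.9}
$$

The third term is $O_P(\tau_nJ^{(L+3)/2})$ by (6.8). Given the first two samples, the absolute value of the second term has mean at most

$$
C\sum_{k'\ne k}E_*\big[\{|\delta_{k'}(X_{k'}^\circ)|+J\eta\}\,w(X_k^\circ)\big].
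$$

Conditioning on $X_{k'}^\circ$ and using (6.6) shows that this is $O_P(\tau_n)$.

In the first term, replace $\mathbf a_r$ by $\widetilde{\mathbf a}_r$. Since $A[W]=[W]-H$, (6.2) bounds the cost by

$$
O_P(J\eta\log n)\big(\langle1,|[W]|\rangle+\|H\|\big)=o_P(n^{-2/5}).
$$

By Lemma 6.1(ii), what remains is $\langle G,[W]\rangle$, where $G=A\widetilde{\mathbf a}_1-\widetilde\lambda A\widetilde{\mathbf a}_0$. Lemma 6.1(iii) gives

$$
\|G\|\le CJ^{1+L/2}\sqrt{\nu/n}=Cn^{-2/5}J^{-1/2}.
$$

The array $G$ depends on the third sample only through the $\widetilde M_i$. Given these and the earlier samples, $|\langle G,[W]\rangle|$ therefore has mean at most

$$\langle|G|,\bar b\rangle\le\|G\|\,\|\bar b\|=o_P(n^{-2/5}).$$

All three terms of (6.9) are thus $o_P(n^{-2/5})$.

*Part 4: the conditional variance.* The $i$th summand of $\Xi$ equals

$$
S_iW(X_{ik})\{\lambda(U_i,M_i)-\widetilde\lambda(\widehat U_i,\widetilde M_i)-\delta_{-k}(X_i)\}-S_iH_i(\widehat U_i)R_i.
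$$

The summands are independent given $\mathcal Z$. By (6.1), (6.7), (6.8) and Markov's inequality,

$$
n\operatorname{Var}(\Xi\mid\mathcal Z)\le o_P(1/h)+O_P(\tau_n^2/h^2)+CJ^2\|H\|^2=o_P(1/h).
$$

With Part 3, this gives $\Xi=o_P((nh)^{-1/2})$.

*Part 5: the oracle.* Let $S_i^\circ=D_i1\{U_i\in\mathcal U\}$. Then $P(S_i\ne S_i^\circ)\le C\eta=o(h)$. By A5 and Chebyshev's inequality, for $t=0,\dots,3$,

$$
\frac1{nh}\sum_iS_iK\Big(\frac{X_{ik}-x}h\Big)\Big(\frac{X_{ik}-x}h\Big)^t\xrightarrow{P}p_k(x)\upsilon_{t1}.
$$

So $\Gamma\xrightarrow{P}p_k(x)\operatorname{diag}(1,\upsilon_{21})$, which proves (i). A second order Taylor expansion shows that the oracle's smoothing error for $(g_k(x),h\dot g_k(x))'$ is $(\tfrac12\upsilon_{21}h^2\ddot g_k(x),0)'+o_P(h^2)$.

The oracle's stochastic term is $\Gamma^{-1}n^{-1}\sum_iS_iW(X_{ik})e_i$. By A2(i) and A2(iv), $E(|e|^3\mid Z,U,D=1)\le C$ for $U$ near $\mathcal U$. Replacing $S_i$ by $S_i^\circ$ changes the average by a centered term with variance $O(\eta/(nh^2))=o(1/(nh))$. Lyapunov's theorem gives

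$$
\sqrt{h/n}\sum_iS_i^\circ W(X_{ik})e_i\xrightarrow{D}\mathcal N\big(0,\ p_k(x)\sigma_k^2(x)\operatorname{diag}(\upsilon_{02},\upsilon_{22})\big).
$$

Since $nh^5$ is bounded, (ii) and (iii) follow. ■

### 6.6 Proof of Theorem 4.3

Put $p=q+L$ and $b=1/\lceil4n^{2/p}\rceil$. Under $P_0$, let $T$, $U$ and $M$ be independent and uniform on their supports, and let $Y^*$ be an independent fair sign. Under every distribution below, let $D=\prod_l1\{V_l<M_l\}$ for an independent $V$ uniform on $[0,1]^L$. We reveal $Y^*$ for every unit, which can only help the estimator. Under $P_0$ we have $\theta=0$.

The vector

$$Q=(|U_1|,\dots,|U_q|,\,2M_1-\tfrac12,\dots,2M_L-\tfrac12)$$

is uniform on $[0,1]^p$ under $P_0$. For $v\in\{0,\dots,1/b\}^p$, put

$$
\psi_v(Q)=\prod_{t=1}^p\cos\Big\{\frac\pi2\Big(\frac{Q_t}b-v_t\Big)\Big\}\,1\Big\{\Big|\frac{Q_t}b-v_t\Big|<1\Big\}.
$$

Then $\sum_v\psi_v^2=1$. For signs $\omega=(\omega_v)$, let $F_\omega=\sum_v\omega_v\psi_v$. It satisfies $|F_\omega|\le2^p$, and $bF_\omega$ has a Lipschitz constant depending only on $p$. For large $n$, define the probability distribution $P_\omega$ by

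$$
\frac{dP_\omega}{dP_0}=\{1+bT_1F_\omega(Q)\}\,\big[1+Y^*\{bF_\omega(Q)-b^2T_1\}\big].
$$

Under $P_\omega$, the conditional law of $U$ is symmetric, so $E(U\mid Z)=0$. The required density bounds hold because the first factor is Lipschitz and lies in $[1/2,3/2]$. Moreover,

$$
E(Y^*\mid Z,U)=-b^2X_1+\{bF_\omega(Q)+b^2U_1\},
$$

with $U_1=0$ if $q=0$. Hence $P_\omega\in\mathcal P$ with $\theta=-b^2$.

Now draw the signs independently and uniformly. Since $E_\omega F_\omega=0$ and $E_\omega F_\omega^2=1$, the likelihood ratio of one observation has mean exactly one. Suppose no two observed $Q_i$ are within $2b$ of each other in every coordinate. Then the $n$ likelihood ratios involve disjoint sets of signs, so the likelihood ratio of the mixture equals one.

The total variation distance between $P_0^n$ and $E_\omega P_\omega^n$ is therefore at most $\binom n2(4b)^p\le1/2$. Every test between them has error probabilities that sum to at least $1/2$. Thus every estimator errs by at least $b^2/2$ with probability at least $1/4$, under $P_0$ or under some $P_\omega$. ■

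### 6.7 Proof of Proposition 2.1

We use a compactness argument as in Breiman and Friedman (1985). For centered components, the left side of (2.3) equals

$$
\sum_k\|f_k\|_\circ^2+\sum_{k\ne k'}E\{f_k(X_k^\circ)f_{k'}(X_{k'}^\circ)\}-E\big[E\{f(X^\circ)\mid U^\circ,M\}^2\big].
$$

The conditional expectation operator between two random vectors $Q_1$ and $Q_2$ is Hilbert–Schmidt if

$$
E\{f_{Q_1\mid Q_2}(Q_1\mid Q_2)/f_{Q_1}(Q_1)\}<\infty.
\tag{6.10}
$$

This holds whenever $Q_1$ has bounded support and a bounded conditional density. Suppose the operators for all pairs $(X_k^\circ,X_{k'}^\circ)$ with $k\ne k'$, and for all pairs $(X_k^\circ,(U^\circ,M))$, are compact. The displayed form is then nonnegative, and its operator is the identity plus a compact operator. So (2.3) holds provided the form vanishes only at zero.

*Case (i).* All the conditional densities involved are bounded, which gives (6.10) and A5(i). If the form vanishes, $\sum_kf_k(t_k+u_k)$ is constant in $t$ on a box for almost every $u$. Each $f_k$ is then constant on overlapping intervals that cover its support, so it is zero.

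*Case (ii).* The conditional densities of $X_1^\circ$ and of $M$ given $Z_1$ are bounded. This leaves the pair $(X_1^\circ,(U^\circ,M))$. The sign conditions make $z\mapsto(T_1,M)$ injective, with Jacobian bounded away from zero. Hence $(T_1,M)$ has a bounded density, which is positive on a connected open set of full probability.

The densities of $T_1$ and $M$ are at least a constant times the distance to the nearest endpoint of their ranges. The density of $X_1^\circ$ is at least a constant times the square of the corresponding distance. After integrating over $U^\circ$, the left side of (6.10) is therefore at most $CE\{1/(d_1(Z)d_2(Z))\}$. Here $d_1$ is the distance to $\{(0,0),(1,1)\}$ and $d_2$ is the distance to $\{(0,1),(1,0)\}$. This expectation is finite, since the singularities are at different corners and each is integrable in the plane.

Suppose the form vanishes, so that $f_1(T_1+u)+f_2(Z_1)=\vartheta(u,M)$ almost everywhere for some $\vartheta$. For almost every $(u,u')$, the difference $f_1(T_1+u)-f_1(T_1+u')$ is both a function of $T_1$ and a function of $M$. By connectedness it is constant. Thus $f_1(t+u)$ is additive in $(t,u)$ on a rectangle. Taking the mixed distributional derivative shows that $f_1$ is affine, say with slope $\beta$.

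It follows that $\beta\varphi_1(z_1)+f_2(z_1)+\beta\varphi_2(z_2)$ is a function of $\chi_1(z_1)-\chi_2(z_2)$. The same argument, in the coordinates $(\chi_1,\chi_2)$, shows that this function is affine. Hence $\beta\varphi_2$ is affine in $\chi_2$, which forces $\beta=0$. Then $f_2$ is constant as well.

For A5(i) with $k=1$, the conditional density given $Z_1$ is bounded, and

$$
Ef(y\mid U^\circ,M)^2\le Ef_{T_1\mid M}(T_1\mid M)\le CE\{1/f_M(M)\}<\infty.
$$

For $k=2$, the joint densities of $(Z_1,M)$ and $(Z_1,X_1^\circ)$ are bounded. When $Z_1$ is near an interior point, $M$ and $X_1^\circ$ stay away from the endpoints of their ranges, so their marginal densities are bounded below there. Both conditional densities of $Z_1$ are therefore bounded near that point. ■
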